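\documentclass[12pt,a4paper]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\HH}{\mathbb{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\law}{\overset{\mathrm{law}}{\longrightarrow}}
\newcommand{\la}{\langle\lambda\rangle}

\begin{document}

\begin{center}
{\Large\textbf{Maximum likelihood estimation for Ornstein-Uhlenbeck processes driven by an arbitrary self-similar Gaussian noise}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Let $G$ be a continuous centered self-similar Gaussian process, and let $X$ solve $X_0=0$, $dX_t=\theta X_tdt+dG_t$. We prove that one explicit integral of the spectral measure of $G$ decides whether the laws of $X$ on a finite interval are all equivalent or all mutually singular. In the first case we compute the likelihood and the Fisher information exactly, and show that the maximum likelihood estimator (MLE) has the optimal rate. For $\theta>0$, a polynomial lower bound on the spectrum gives local asymptotic mixed normality, and the rate is an explicit series of Mittag-Leffler type. For $\theta<0$, under a polynomial comparison condition, we characterize the noises that give the classical information $T/(2|\theta|)$. Without polynomial bounds, the MLE can converge at the rate $\exp(T^p)$, for any given $p<2$, along a sequence of horizons, and the exponent $2$ is sharp. For the weighted fractional Brownian motion with $a>-1$, $|b|<1$, $|b|<a+1$, the MLE is efficient for both signs of $\theta$, and the efficiency of least squares for $\theta>0$ equals $\cos(\pi b/2)$.
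\end{abstract}

\noindent\textbf{Key words}: Maximum likelihood; Self-similar Gaussian process; Weighted fractional Brownian motion; Equivalence of measures; Asymptotic efficiency.

\section{Introduction}

Likelihood inference for the drift of a linear diffusion is well understood, in the ergodic and in the non-ergodic case. Accounts are given by Basawa and Scott \cite{BS}, Kutoyants \cite{Kut} and H\"opfner \cite{Hop}.

Let $G=\{G_t,t\geq0\}$ be a nonzero centered Gaussian process with continuous paths which is self-similar of index $H>0$. The Lamperti transform $e^{-Hu}G_{e^u}$ is stationary, so that
\begin{equation}\label{cov}
E(G_sG_t)=(st)^H\int_\R(t/s)^{i\lambda}\mu(d\lambda),\qquad \mu(d\lambda)=f(\lambda)d\lambda+\mu_s(d\lambda),
\end{equation}
where $\mu$ is a finite symmetric measure with singular part $\mu_s$. Our guiding example is the weighted fractional Brownian motion (wfBm) of \cite{BGT}, for which $H=(a+b+1)/2$ and
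\begin{equation}\label{wfbm}
E(G_sG_t)=\int_0^{s\wedge t}u^a\left[(t-u)^b+(s-u)^b\right]du,\qquad a>-1,\ |b|<1,\ |b|<a+1.
\end{equation}
We observe on $[0,T]$ the solution of
\begin{equation}\label{OU}
X_0=0,\qquad dX_t=\theta X_tdt+dG_t,
\end{equation}
where the law of $G$ is known and $\theta\in\R$ is not. We write $P_\theta^T$ for the law of the observation.

When $G$ is a fractional Brownian motion (fBm), an explicit kernel turns (\ref{OU}) into a semimartingale model. The maximum likelihood estimator (MLE) was obtained in this way in \cite{KL,TV}. Its asymptotic normality and efficiency for $\theta<0$ are studied in \cite{BK,LNT,CT}, and its Cauchy limit for $\theta>0$ in \cite{Tan}. The mixed fBm is treated in \cite{CK}. For general Gaussian noises, work has concentrated on least squares and moment estimators \cite{EEO,SV,CZ}. In particular, Alsenafi, Al-Foraih and Es-Sebaiy \cite{AAE} proved, for the wfBm and $\theta>0$, that the least squares estimator (LSE)
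\[
\widetilde\theta_T=\frac{X_T^2}{2\int_0^TX_t^2dt}
\]
has a Cauchy limit at the rate $T^{-a/2}e^{\theta T}$. The factor $T^{-a/2}$ does not occur for the fBm. One would like to know whether it comes from the estimator or from the model, which feature of the noise produces it, and what the best estimator is.

We answer these questions for self-similar Gaussian noises in general. Put
\begin{equation}\label{sigma}
\bar f(\lambda)=\exp\left(\frac1\pi\int_\R\frac{\log f(y)}{1+(y-\lambda)^2}dy\right),\qquad \sigma(d\lambda)=\frac{\mu(d\lambda)}{\bar f(\lambda)}.
\end{equation}
Thus $\sigma$ is the spectral measure divided by the local geometric mean of its density. First we show (Theorem \ref{dich}) that the laws $P_\theta^T$ are equivalent if
\begin{equation}\tag{$\mathcal H1$}
\bar f>0\qquad\mbox{and}\qquad\int_\R\frac{\sigma(d\lambda)}{1+\lambda^2}<\infty,
\end{equation}
and mutually singular otherwise. Under $(\mathcal H1)$ we find the MLE $\widehat\theta_T$ and an exact formula for the Fisher information $I_T(\theta)$.

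Next we let $T\to\infty$. Let $\phi$ be the outer function of $2\pi f$, defined in (\ref{phi}). For $\theta>0$ the optimal rate is
\begin{equation}\label{rate}
r_T=\sqrt{\frac{\kappa}{2\theta^3T}}\ \sum_{k\geq1}\frac{(\theta T)^k}{\Gamma(H+1+k)\phi(k)},\qquad \kappa=E\left(\int_0^\infty e^{-s}G_sds\right)^2,
\end{equation}
as soon as $\bar f$ decays at most polynomially (Theorem \ref{expl}). For $\theta<0$ the rate is governed by the growth of $\sigma$ (Theorem \ref{stable}). Some restriction on $f$ is needed in both results, since $(\mathcal H1)$ alone allows superexponential rates (Theorem \ref{super}). If $f(\lambda)$ behaves like $|\lambda|^{-1-2h}$, then $r_T$ has order $T^{h-H}e^{\theta T}$. The factor found in \cite{AAE} therefore belongs to the model: it measures the gap between the local regularity $h$ and the self-similarity index $H$.

We start from the canonical representation of self-similar Gaussian processes, which goes back to Karhunen and is described by Yazigi \cite{Yaz}. In \cite{BN,Yaz}, equivalence to a Volterra process is characterized by the existence of a Hitsuda representation. To our knowledge, neither a spectral criterion for (\ref{OU}) nor the efficiency theory for the wfBm with $a,b\neq0$ was known. A related comparison of arithmetic and geometric Poisson means is used in spectral theory by Bessonov and Denisov \cite{BD}.

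Section 2 contains two lemmas. Section 3 proves the dichotomy and constructs the MLE. Section 4 deals with large $T$ and ends with the wfBm, and Section 5 concludes. The Appendix proves a necessary and sufficient condition for equivalence that is valid for every continuous Gaussian noise.

\section{Auxiliary Results}

We write $\la=|1+i\lambda|$ and $(z)_k=\Gamma(z+k)/\Gamma(z)$. Positive constants $C,c$ may change from line to line. Let $\HH_T\subset C[0,T]$ be the complexified Cameron-Martin space of $G$ on $[0,T]$. Its norm is $\|\cdot\|_T$, and we set $\|y\|_T=\infty$ for $y\notin\HH_T$. The Hilbert-Schmidt norm is $\|\cdot\|_{HS}$. Define
\[
Vy(t)=\int_0^ty(s)ds,\qquad V_\theta y(t)=\sum_{k\geq1}\theta^{k-1}V^ky(t)=\int_0^te^{\theta(t-s)}y(s)ds.
\]
Then $X=(1-\theta V)^{-1}G$ and $VX=V_\theta G$. By (\ref{cov}), $G_t=\int t^{H+i\lambda}\xi(d\lambda)$, where $\xi$ is an orthogonal Gaussian random measure with control measure $\mu$.

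We have $\bar f>0$ if
\begin{equation}\label{szego}
\int_\R\frac{\log f(\lambda)}{1+\lambda^2}d\lambda>-\infty,
\end{equation}
and $\bar f\equiv0$ otherwise. Classical prediction theory \cite{DM}, applied to the Lamperti transform, gives the following facts. If (\ref{szego}) fails, the closed linear span of $\{G_s,s\leq t\}$ does not depend on $t>0$. If (\ref{szego}) holds, the outer function
\begin{equation}\label{phi}
\phi(z)=\exp\left(\frac1{2\pi}\int_\R\frac{z}{z^2+\lambda^2}\log(2\pi f(\lambda))d\lambda\right),\qquad\re z>0,
\end{equation}
is the Laplace transform of a real function $\mathsf k\in L^2(0,\infty)$, and
\begin{equation}\label{canon}
G_t=G_t^0+t^H\int_0^t\mathsf k(\log(t/s))s^{-1/2}dW_s.
\end{equation}
Here $W$ is a Brownian motion and $G^0$ is an independent process with spectral measure $\mu_s$. For every $t>0$, the closed span of $\{G_s,s\leq t\}$ equals that of $\{W_s,s\leq t\}$ and the whole of $G^0$. We denote by $(\mathcal F_t)$ the corresponding completed filtration. Note that $|\phi(i\lambda)|^2=2\pi f(\lambda)$ a.e.\ and $|\phi(1+i\lambda)|^2=2\pi\bar f(\lambda)$.

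In the rest of this section we assume (\ref{szego}). The first lemma shows that norms of power functions are explicit, and that they determine Hilbert-Schmidt norms.

\begin{lemma}\label{trace}
The map $\mathcal Kg(t)=t^H\int_0^t\mathsf k(\log(t/s))s^{-1/2}g(s)ds$ is an isometry from $L^2[0,T]$ into $\HH_T$. For $x=\re z>0$,
\begin{equation}\label{power}
\mathcal K(t^{z-1/2})=\phi(z)t^{H+z},\qquad\|t^{H+z}\|_T^2=\frac{T^{2x}}{2x|\phi(z)|^2}.
\end{equation}
A bounded operator $A$ on $C[0,T]$ restricts to a Hilbert-Schmidt operator on $\HH_T$ if and only if the last integral below is finite, and then
\begin{equation}\label{HS}
\|A\|_{HS}^2=E\|AG\|_T^2=\int_\R\|A(t^{H+i\lambda})\|_T^2\,\mu(d\lambda).
\end{equation}
\end{lemma}

\begin{proof}
We have $\mathcal Kg(t)=E(G_t\int_0^TgdW)$, and $\int_0^TgdW$ lies in the closed span of $\{G_s,s\leq T\}$. This gives the isometry. The substitution $s=te^{-v}$ gives (\ref{power}).

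Let $(t_j)$ be a dense sequence of distinct points of $(0,T]$. The variables $G_{t_j}$ are linearly independent, because $\HH_T$ contains $t^{H+k}$ for all $k\geq1$. Gram-Schmidt orthonormalization yields finite combinations $\ell_j$ of point evaluations such that the functions $e_j(t)=E(G_t\ell_j(G))$ form an orthonormal basis of $\HH_T$, and $\ell_j(e_i)=\delta_{ij}$. If $y$ is continuous and $\sum|\ell_j(y)|^2<\infty$, then $y-\sum\ell_j(y)e_j$ vanishes at every $t_j$. Hence $\|y\|_T^2=\sum|\ell_j(y)|^2$ for all $y\in C[0,T]$.

Every continuous linear functional $\ell$ satisfies
\[
\sum_i|\ell(e_i)|^2=E|\ell(G)|^2=\int|\ell(t^{H+i\lambda})|^2\mu(d\lambda).
\]
Taking $\ell=\ell_j\circ A$ and summing over $j$, we see that $\sum_i\|Ae_i\|_T^2$ equals the last two terms of (\ref{HS}). Since convergence in $\HH_T$ implies uniform convergence, the lemma follows.
\end{proof}

The second lemma concerns the series in (\ref{rate}). Set
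\[
\Psi(z)=\Gamma(H+1+z)\phi(z),\qquad\mathcal E(x)=\sum_{k\geq1}\frac{x^k}{\Psi(k)}.
\]

\begin{lemma}\label{ML}
As $z\to\infty$ in the sector $|\arg z|\leq\pi/4$,
\begin{equation}\label{logder}
\phi'(z)/\phi(z)\to0,\qquad\Psi'(z)/\Psi(z)=\log z+o(1).
\end{equation}
For fixed $w\in\mathbb C$ and a fixed positive integer $n>-\re w$, as $x\to+\infty$,
\begin{equation}\label{shift}
\sum_{k\geq n}\frac{x^{k+w}}{\Psi(k+w)}\sim\mathcal E(x),\qquad\mathcal E'(x)\sim\mathcal E(x).
\end{equation}
\end{lemma}

\begin{proof}
In the sector, the $z$-derivative of $z/(z^2+\lambda^2)$ has modulus at most $2/(|z|^2+\lambda^2)$. Dominated convergence and Stirling's formula give (\ref{logder}). Consequently $\Psi(k+w)/\Psi(k)\sim k^w$, and all the series converge.

The probability weights $\pi_x(k)=x^k/(\Psi(k)\mathcal E(x))$ satisfy $\pi_x(k+1)/\pi_x(k)=(x/k)(1+o(1))$ as $k\to\infty$, uniformly in $x$. Fix $\varepsilon>0$. For large $x$ they increase geometrically on $k\leq(1-\varepsilon)x$ and decrease geometrically on $k\geq(1+\varepsilon)x$. So $\pi_x(k)\leq e^{-c_\varepsilon|k-x|}$ when $|k-x|\geq2\varepsilon x$. Therefore
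\[
\sum_{k\geq n}\pi_x(k)(x/k)^w(1+\delta_k)\longrightarrow1\quad\mbox{for every sequence }\delta_k\to0.
\]
Both ratios to be estimated in (\ref{shift}) have this form, the second with exponent $-1$.
\end{proof}

\section{MLE based on continuous-time observation}

We first decide when a likelihood exists. Under (\ref{szego}), put
\begin{equation}\label{q}
J=\frac1{2\pi}\int_\R\frac{\sigma(d\lambda)}{(H+1)^2+\lambda^2},\qquad
q_\lambda(t)=\sum_{k\geq1}\frac{\theta^{k-1}\,t^{k-1/2+i\lambda}}{(H+1+i\lambda)_k\,\phi(k+i\lambda)}.
\end{equation}

\begin{theorem}\label{dich}
If $(\mathcal H1)$ fails, then $P_\theta^T\perp P_{\theta'}^T$ for all $T>0$ and all $\theta\neq\theta'$.

If $(\mathcal H1)$ holds, then for every $T$ the laws $P_\theta^T$, $\theta\in\R$, are equivalent. There are adapted functionals $M$ and $Q=\mathcal K^{-1}VX$ of $X$, not depending on $\theta$, such that $dM_t=\theta Q_tdt+dW_t$ and
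\begin{equation}\label{lik}
\frac{dP_\theta^T}{dP_0^T}=\exp\left(\theta\int_0^TQ_tdM_t-\frac{\theta^2}2\int_0^TQ_t^2dt\right).
\end{equation}
The Fisher information $I_T(\theta)=E_\theta\int_0^TQ_t^2dt$ satisfies
\begin{equation}\label{info}
I_T(\theta)=\int_\R\int_0^T|q_\lambda(t)|^2dt\,\mu(d\lambda)\leq\frac{JT^2}2\exp\left(1+\frac{J\theta^2T^2}2\right).
\end{equation}
\end{theorem}

\begin{proof}
Suppose that two of the laws on $[0,T]$ are not mutually singular. By Theorem \ref{general} in the Appendix, $V$ is a Hilbert-Schmidt operator on $\HH_T$.

Assume that (\ref{szego}) fails. Then restriction is a unitary map $\HH_T\to\HH_{T/2}$ commuting with $V$, so $V$ has the same operator norm on both spaces. But $Dy(t)=2^Hy(t/2)$ is a unitary map $\HH_{T/2}\to\HH_T$ with $VD=2DV$, so one of these norms is twice the other. Hence $V=0$ on $\HH_T$, which is absurd. Thus (\ref{szego}) holds. By (\ref{power}),
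\begin{equation}\label{VHS}
\int\|V(t^{H+i\lambda})\|_T^2\,\mu(d\lambda)=\frac{T^2}2\int\frac{\mu(d\lambda)}{|H+1+i\lambda|^2|\phi(1+i\lambda)|^2}=\frac{JT^2}2.
\end{equation}
Lemma \ref{trace} gives $J<\infty$, which is $(\mathcal H1)$.

Conversely, assume $(\mathcal H1)$. By (\ref{VHS}), $V$ is Hilbert-Schmidt on $\HH_T$. It has no eigenvalues, so $1-\theta V$ is invertible on $\HH_T$ and $\det_2(1-\theta V)=1$. By Carleman's inequality (\ref{carleman}), $\|V_\theta\|_{HS}^2$ is at most the right-hand side of (\ref{info}). By (\ref{power}), $\mathcal Kq_\lambda=V_\theta(t^{H+i\lambda})$. So the double integral in (\ref{info}) equals $\|V_\theta\|_{HS}^2$. It follows that
\begin{equation}\label{Q}
Q=\int_\R q_\lambda\,\xi(d\lambda)
\end{equation}
is a real Gaussian element of $L^2[0,T]$ with $\mathcal KQ=V_\theta G=VX$, and that (\ref{info}) holds. Since $\mathcal K$ is injective on each $L^2[0,t]$, the restriction of $Q$ to $[0,t]$ is a Borel function of $\{X_s,s\leq t\}$, the same for every $\theta$.

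Now work under $P_0^T$, and let $M$ be the Brownian motion in the representation (\ref{canon}) of $X$. Let $\mathcal D$ be the right-hand side of (\ref{lik}). As $Q$ is Gaussian, Novikov's condition holds on every interval on which $\theta^2E\int Q^2dt<1$. Finitely many such intervals cover $[0,T]$, so $E\mathcal D=1$. By Girsanov's theorem, under $\mathcal D\cdot P_0^T$ the process $M-\theta\int_0^\cdot Qdt$ is a Brownian motion independent of $G^0$, and the law of $G^0$ is unchanged. Inserting this Brownian motion in (\ref{canon}) produces $X-\theta\mathcal KQ=X-\theta VX$. This process therefore has the law of $G$, that is, $\mathcal D\cdot P_0^T=P_\theta^T$.
\end{proof}

From now on we assume $(\mathcal H1)$ and write $I_T=I_T(\theta)$. The MLE is
\[
\widehat\theta_T=\frac{\int_0^TQ_tdM_t}{\int_0^TQ_t^2dt}=\theta+\frac{L_T}{S_T},\qquad L_T=\int_0^TQ_tdW_t,\quad S_T=\int_0^TQ_t^2dt.
\]
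Standard arguments now show that (\ref{info}) determines the optimal rate for every noise satisfying $(\mathcal H1)$.

\begin{corollary}\label{optimal}
For all $\theta\in\R$, $T>0$ and $x>1$,
\begin{equation}\label{tail}
P_\theta\left(\sqrt{I_T}\,|\widehat\theta_T-\theta|>x\right)\leq\frac{2+\sqrt{2e\log x}}x.
\end{equation}
Every estimator has an error of at least $I_T^{-1/2}/2$, with probability at least $1/4$, under one of the parameters $\theta$ and $\theta+I_T^{-1/2}$. Moreover, $\widehat\theta_T\to\theta$ almost surely as $T\to\infty$.
\end{corollary}

\begin{proof}
The variable $S_T/I_T$ is a convex combination of independent $\chi_1^2$ variables. Thus $Ee^{-uS_T/I_T}\leq(1+2u)^{-1/2}$, and $u=1/(2\varepsilon)$ gives $P(S_T\leq\varepsilon I_T)\leq\sqrt{e\varepsilon}$. The supermartingales $\exp(\pm\alpha L-\alpha^2S/2)$, with $\alpha=x/\sqrt{I_T}$, give
\[
P(|L_T|>\alpha S_T,\ S_T>\varepsilon I_T)\leq2e^{-x^2\varepsilon/2}.
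\]
The choice $\varepsilon=2x^{-2}\log x$ proves (\ref{tail}).

The Kullback-Leibler divergence between the two laws in the second claim is $1/2$. By Pinsker's inequality their total variation distance is at most $1/2$, and the claim follows.

Finally, $I_T\to\infty$. Indeed $I_T(0)=JT^2/2$, and for $\theta\neq0$ we use part (i) of Theorems \ref{expl} and \ref{stable}, whose proofs do not rely on this corollary. The bound on $P(S_T\leq\varepsilon I_T)$ then gives $S_\infty=\infty$ a.s., and the strong law for martingales applies.
\end{proof}

\section{The asymptotic behavior and the efficiency of the MLE}

By scaling, $I_T(\theta)=T^2I_1(\theta T)$, and for $\theta=0$ the law of $T\widehat\theta_T$ does not depend on $T$. We therefore consider $\theta\neq0$. Below, $\mathcal N$ and $\eta$ are independent standard normal variables and $\mathcal C(1)$ is a standard Cauchy variable. By (\ref{lik}), the log-likelihood ratio of $\theta+uI_T^{-1/2}$ against $\theta$ is exactly $uL_T/\sqrt{I_T}-u^2S_T/(2I_T)$.

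\begin{definition}
The model is locally asymptotically mixed normal (LAMN) at $\theta$, with mixing variable $\Xi>0$ independent of $\mathcal N$, if
\[
\left(L_T/\sqrt{I_T},\,S_T/I_T\right)\law(\sqrt\Xi\,\mathcal N,\Xi).
\]
It is locally asymptotically normal (LAN) if this holds with $\Xi=1$.
\end{definition}

In this situation the local asymptotic minimax theorem \cite[Chapter 7]{Hop} applies. For any estimators $\theta_T^*$ and any bounded continuous even loss $\ell$ that is nondecreasing on $[0,\infty)$,
\[
\lim_{c\to\infty}\liminf_{T\to\infty}\sup_{|\vartheta-\theta|\leq c/\sqrt{I_T}}E_\vartheta\,\ell\left(\sqrt{I_T}(\theta_T^*-\vartheta)\right)\geq E\,\ell(\mathcal N/\sqrt\Xi),
\]
and the estimator $\theta+L_T/S_T=\widehat\theta_T$ attains the bound. This is what we mean by efficiency. In addition $\sqrt{S_T}(\widehat\theta_T-\theta)\law\mathcal N$, which gives asymptotic confidence intervals.

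We will use the following assumptions.
\begin{itemize}
\item[$(\mathcal H2)$] There are $c,N>0$ such that $|\phi(1+i\lambda)|\geq c\la^{-N}$ for all $\lambda\in\R$.
\item[$(\mathcal H3)$] There are $C,N>0$ such that $|\phi(1+i\lambda)|\leq C(1+|w|)^N|\phi(w+i\lambda)|$ for all $\lambda\in\R$ and $\re w\geq1/4$.
\end{itemize}
Neither involves $\mu_s$ or requires $f$ to be smooth or to have an asymptotic equivalent.

\subsection{The non-ergodic case}

\begin{theorem}\label{expl}
Assume $(\mathcal H1)$, let $\theta>0$, and let $r_T$ be given by (\ref{rate}).
\begin{itemize}
\item[(i)] We have $r_T=e^{\theta T+o(T)}$ and $\liminf_{T\to\infty}I_T/r_T^2\geq1$.
\item[(ii)] Under $(\mathcal H2)$, $I_T\sim r_T^2$ and the model is LAMN with $\Xi=\eta^2$. The MLE is efficient, and $r_T(\widehat\theta_T-\theta)\law\mathcal C(1)$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Put $\psi(t)=\theta^{-1}t^{-1/2}\mathcal E(\theta t)$. By (\ref{shift}), $\psi'/\psi\to\theta$. Hence
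\[
\kappa\int_0^T\psi^2dt\sim\frac{\kappa\psi(T)^2}{2\theta}=r_T^2=e^{2\theta T+o(T)}.
\]
By (\ref{shift}) with $w=i\lambda$, $|q_\lambda(t)|/\psi(t)\to|\Gamma(H+1+i\lambda)|$ for each $\lambda$. Since $\kappa=\int|\Gamma(H+1+i\lambda)|^2\mu(d\lambda)$, Fatou's lemma in (\ref{info}) proves (i).

(ii) For $x>1$, $\log|\phi(x+i\cdot)|$ is a Poisson integral of $\log|\phi(1+i\cdot)|$. So $(\mathcal H2)$ gives $|\phi(z)|\geq c|z|^{-N}$ for $\re z\geq1$. Fix an integer $n\geq2+\max(N,H)$. By Mellin inversion in $s$,
\[
\frac{(t-s)_+^{n-1}}{(n-1)!}=\frac1{2\pi}\int_\R\frac{s^{-1/2-i\lambda}\,t^{n-1/2+i\lambda}}{(1/2+i\lambda)_n}d\lambda.
\]
By (\ref{power}), the integrand, as a function of $t$, has $\HH_T$-norm at most $Cs^{-1/2}T^{n-H-1/2}\la^{N-n}$. Therefore
\begin{equation}\label{smooth}
\|V^ny\|_T\leq CT^{n-H-1/2}\int_0^Ts^{-1/2}|y(s)|ds,\qquad y\in C[0,T].
\end{equation}

Write $V_\theta G(t)=Ze^{\theta t}-Y_t$, where
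\[
Z=\int_0^\infty e^{-\theta s}G_sds,\qquad Y_t=\int_t^\infty e^{\theta(t-s)}G_sds.
\]
Then $EZ^2=\kappa\theta^{-2H-2}$ and $EY_t^2\leq C(1+t)^{2H}$. By (\ref{power}) and (\ref{shift}), we have $\theta^nV^n(e^{\theta t})=\sum_{k\geq n}(\theta t)^k/k!=\mathcal Kg$ with
\[
g(t)=\theta^Ht^{-1/2}\sum_{k\geq n}\frac{(\theta t)^{k-H}}{\Psi(k-H)}\sim\theta^{H+1}\psi(t).
\]
The identity $V_\theta=\sum_{k=1}^n\theta^{k-1}V^k+\theta^nV^nV_\theta$ now gives
\[
\mathcal K(Q-Zg)=\sum_{k=1}^n\theta^{k-1}V^kG-\theta^nV^nY.
\]
By (\ref{HS}) and (\ref{VHS}), $E\|V^kG\|_T^2\leq(JT^2/2)^k$. Together with (\ref{smooth}), this shows that $E\int_0^T(Q-Zg)^2dt$ grows at most polynomially. Hence $I_T\sim EZ^2\int_0^Tg^2dt\sim r_T^2$.

Let $Z_T=E(Z|\mathcal F_{T/2})$. Then $Z_T\to Z$ in $L^2$, and $\int_0^{T/2}g^2dt=o(r_T^2)$. So $E\int_0^T(Q-Z_Tg\mathbf 1_{[T/2,T]})^2dt=o(r_T^2)$. Both processes in this difference are adapted, and the It\^o isometry yields
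\[
L_T=Z_T\int_{T/2}^TgdW+o_P(r_T),\qquad S_T=Z_T^2\int_{T/2}^Tg^2dt+o_P(r_T^2).
\]
The Wiener integral is independent of $Z_T$. This proves LAMN with $\eta=Z/\sqrt{EZ^2}$, and $\mathcal N/|\eta|$ is standard Cauchy.
\end{proof}

\subsection{The mean-reverting case}

Let $\Sigma(\Lambda)=\sigma([-\Lambda,\Lambda])$. The notation $\asymp$ means that the ratio is bounded above and below for large arguments.

\begin{theorem}\label{stable}
Assume $(\mathcal H1)$ and let $\theta<0$.
\begin{itemize}
\item[(i)] We have $\liminf_{T\to\infty}I_T/T\geq1/(2|\theta|)$.
\item[(ii)] Assume $(\mathcal H3)$ and $\Sigma(\Lambda)\asymp\Lambda^\gamma$ with $1\leq\gamma<2$. Then $I_T\asymp T^\gamma$, and the model is LAN if and only if $\sigma([\Lambda,\Lambda+1])=o(\Lambda^\gamma)$.
\item[(iii)] Assume $(\mathcal H3)$. Then $I_T\sim T/(2|\theta|)$ if and only if $\Sigma(\Lambda)\sim2\Lambda$. In this case the model is LAN, the MLE is efficient, and $\sqrt T(\widehat\theta_T-\theta)\law\sqrt{2|\theta|}\,\mathcal N$.
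\end{itemize}
\end{theorem}

\begin{proof}
Put
\[
\rho(z)=\frac{\phi(z)}{\phi(z+1)},\qquad m(z)=\frac{\rho(z)}{z+H+1},\qquad
R(x,\lambda)=\sum_{k\geq1}\frac{(-1)^{k-1}x^k\,\phi(1+i\lambda)}{(H+1+i\lambda)_k\,\phi(k+i\lambda)}.
\]
Then $\sigma(d\lambda)=|\rho(i\lambda)|^2d\lambda+\sigma_s(d\lambda)$, with $\sigma_s$ singular. By (\ref{info}),
\begin{equation}\label{v}
I_T=\frac1{\theta^2}\int_0^{|\theta|T}v(x)dx,\qquad v(x)=\frac1{2\pi x}\int|R(x,\lambda)|^2\sigma(d\lambda).
\end{equation}
The function $m$ is outer, and its boundary values are square integrable by $(\mathcal H1)$. So $m$ belongs to the Hardy space $\mathbf H^2$ of the right half-plane, and $\rho$ is the Poisson integral of its boundary values. We use the norm $\|F\|^2=\frac1{2\pi}\int|F(i\lambda)|^2d\lambda$, for which the reproducing kernel at $x>0$ is $1/(x+z)$.

\medskip\noindent\emph{Step 1: proof of (i).} Since $|m(z+j)|\leq\|m\|/\sqrt{2j}$ for $j\geq1$, the series
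\[
F_x(z)=\sum_{k\geq1}(-1)^{k-1}x^km(z)m(z+1)\cdots m(z+k-1)
\]
converges in $\mathbf H^2$, and $F_x(i\lambda)=\rho(i\lambda)R(x,\lambda)$. Expanding $\|F_x-x/(x+\cdot)\|^2$ gives
\begin{equation}\label{defect}
v(x)=2F_x(x)-\tfrac12+D(x),
\end{equation}
where
\[
D(x)=\frac1{2\pi x}\left(\int\Big|\rho(i\lambda)R(x,\lambda)-\frac x{x+i\lambda}\Big|^2d\lambda+\int|R(x,\lambda)|^2\sigma_s(d\lambda)\right)\geq0.
\]
It suffices to show that $F_x(x)\to1/2$. We have $F_x(x)=\sum_{k\geq1}(-1)^{k-1}b_x(k)$, where $b_x(w)=x^w\Psi(x)/\Psi(x+w)$. By (\ref{logder}), as $x\to\infty$ and uniformly in $|\arg w|\leq\pi/4$,
\[
\log b_x(w)=-w\int_0^1\log(1+sw/x)ds+o(1)|w|.
\]
So $b_x$ decays superexponentially in this sector for each large $x$. Also $b_x(w)\to1$ for each $w$, and $|b_x(w)|\leq\exp(\frac\pi4|\im w|+o(1)|w|)$. Let $\mathcal L$ be the contour $w=\frac12+|y|+iy$, $y\in\R$. The residue theorem and dominated convergence give
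\[
F_x(x)=\frac1{2i}\int_{\mathcal L}\frac{b_x(w)}{\sin\pi w}dw\longrightarrow\frac1{2i}\int_{\mathcal L}\frac{dw}{\sin\pi w}=\frac12\int_\R\frac{dy}{\cosh\pi y}=\frac12.
\]

\medskip\noindent\emph{Step 2: bounds on $R$ under $(\mathcal H3)$.} For $|\arg x|\leq\pi/4$ we have the Mellin-Barnes formula
\[
R(x,\lambda)=\frac1{2i}\int_{\re w=1/4}\frac{x^w}{\sin\pi w}\,\frac{\Gamma(H+1+i\lambda)}{\Gamma(H+1+i\lambda+w)}\,\frac{\phi(1+i\lambda)}{\phi(w+i\lambda)}\,dw.
\]
Indeed, fix $x$ and $\lambda$. On the arcs $|w|=n+\frac12$, $\re w\geq\frac14$, Stirling's formula and $(\mathcal H3)$ bound the logarithm of the modulus of the integrand by
\[
-\re w\,\log\frac{|w|}{e|x|}-\frac\pi4|\im w|+O(\log|w|),
\]
so the contour can be closed to the right. For $w=s+iy$ with $\frac14\leq s\leq\frac32$, Stirling's formula bounds the ratio of gamma functions by $C\la^{-s}\langle y\rangle^{H+2}e^{\pi|y|/2}$, uniformly in $\lambda$. The integrand is then at most $C(|x|/\la)^s\langle y\rangle^{N+H+2}e^{-\pi|y|/4}$. Using the lines $s=\frac14$ and $s=\frac32$, we get
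\[
|R(x,\lambda)|\leq C\left(\frac{|x|}\la\right)^{1/4},\qquad\Big|R(x,\lambda)-\frac x{H+1+i\lambda}\Big|\leq C\left(\frac{|x|}\la\right)^{3/2}.
\]
Put $\omega_\lambda(x)=\min\{(x/\la)^{1/4},x/\la\}$. These bounds and Cauchy's estimate give, for $x>0$ and $L\geq1$,
\begin{align}
&|R(x,\lambda)|+|x\,\partial_xR(x,\lambda)|\leq C\omega_\lambda(x),\label{Rbound}\\
&R(x,\lambda)=\frac x{i\lambda}\left(1+O(L^{-1/2})\right)\quad\mbox{if }|\lambda|\geq L\max(x,1).\label{Rfar}
\end{align}

\medskip\noindent\emph{Step 3: proof of (ii).} Let $\nu_x(d\lambda)=\omega_\lambda(x)^2\sigma(d\lambda)$. Summation over dyadic intervals gives $\nu_x(\R)=O(x^\gamma)$ and
\begin{equation}\label{tails}
\limsup_{x\to\infty}x^{-\gamma}\nu_x\left(\{|\lambda|\notin[\varepsilon x,x/\varepsilon]\}\right)\leq C(\varepsilon^{\gamma-1/2}+\varepsilon^{2-\gamma}).
\end{equation}
Thus $v(x)=O(x^{\gamma-1})$. The matching lower bound follows from (\ref{Rfar}) on $Lx\leq|\lambda|\leq L'x$, with $L$ and $L'/L$ large. So $I_T\asymp T^\gamma$.

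By the central limit theorem for stochastic integrals, LAN is equivalent to $S_T/I_T\to1$ in probability. Since $S_T/I_T$ has mean one and is bounded in $L^4$, this is equivalent to $\operatorname{Var}S_T=o(T^{2\gamma})$. With $\tau=|\theta|T$, (\ref{Q}) gives
\[
\operatorname{Var}S_T=\frac1{2\pi^2\theta^4}\iint|B(\lambda,\lambda')|^2\sigma(d\lambda)\sigma(d\lambda'),
\]
where
\[
B(\lambda,\lambda')=\int_0^\tau x^{i(\lambda-\lambda')}R(x,\lambda)\overline{R(x,\lambda')}\,\frac{dx}x.
\]
We have $\omega_\lambda(x)\leq(x/\tau)^{1/4}\omega_\lambda(\tau)$ for $x\leq\tau$. By (\ref{Rbound}), with one integration by parts when $|\lambda-\lambda'|>1$, we get $|B|\leq C\omega_\lambda(\tau)\omega_{\lambda'}(\tau)/\langle\lambda-\lambda'\rangle$. Hence
\[
\operatorname{Var}S_T\leq C\,\nu_\tau(\R)\sup_{j\in\mathbb Z}\nu_\tau([j,j+1]).
\]
If $\sigma([\Lambda,\Lambda+1])=o(\Lambda^\gamma)$, then the supremum is $o(\tau^\gamma)$ by (\ref{tails}), and LAN holds. Otherwise $\sigma([\Lambda,\Lambda+1])\geq c\Lambda^\gamma$ along a sequence. Take $\tau=\Lambda/L$ with $L$ large and fixed. By (\ref{Rfar}), $|B|\geq cL^{-2}$ on $[\Lambda,\Lambda+1]^2$. So $\operatorname{Var}S_T\geq cT^{2\gamma}$ along this sequence, and LAN fails.

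\medskip\noindent\emph{Step 4: sufficiency in (iii).} Suppose $\Sigma(\Lambda)\sim2\Lambda$. Then LAN holds by (ii), and it remains to prove $v(x)\to1/2$. Let $p_x(\lambda)=x/(\pi(x^2+\lambda^2))$. We have $\int p_xd\sigma\to1$, and $\rho(x)\to1$ by (\ref{logder}). Therefore
\[
\int p_x|\rho(i\lambda)-1|^2d\lambda+\int p_xd\sigma_s=\int p_xd\sigma-2\rho(x)+1\longrightarrow0.
\]
This has two consequences. First, the rescaled measure $x^{-1}\sigma(x\,dy)$ converges to $dy$ in total variation on bounded sets. Second, by Jensen's inequality and $p_x*p_j=p_{x+j}$, for each $j\geq1$,
\[
\int p_x|\rho(j+i\lambda)-1|^2d\lambda\leq\int p_{x+j}|\rho(i\lambda)-1|^2d\lambda\longrightarrow0.
\]
So every sequence $x_n\to\infty$ has a subsequence along which $\rho(j+ix_ny)\to1$ for all $j\geq1$ and almost all $y$.

Fix such a $y$, with $y\neq0$. By Step 2, the holomorphic functions $u\mapsto R(ux_n,x_ny)$ are locally uniformly bounded in $|\arg u|<\pi/4$. The $k$-th term of their series is at most $Ck^N|u/y|^k$ in modulus, and it tends to $(-1)^{k-1}(u/(iy))^k$. They thus converge to $u/(u+iy)$ for $|u|<|y|$, and by Vitali's theorem in the whole sector. In particular $R(x_n,x_ny)\to1/(1+iy)$. By (\ref{Rbound}), (\ref{tails}) and bounded convergence,
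\[
v(x_n)\longrightarrow\frac1{2\pi}\int_\R\frac{dy}{1+y^2}=\frac12.
\]

\medskip\noindent\emph{Step 5: necessity in (iii).} Suppose $I_T\sim T/(2|\theta|)$. By (\ref{v}), (\ref{defect}) and Step 1, $\int_{\tau/2}^\tau D(x)dx=o(\tau)$. Fix a large $L$. As $\Lambda\to\infty$, we can choose $x\in[\Lambda/(2L),\Lambda/L]$ with $D(x)\to0$. For $\lambda\in(\Lambda,2\Lambda]$, (\ref{Rfar}) gives $|R(x,\lambda)|\geq1/(8L)$ and
\[
\chi(\lambda):=\frac x{(x+i\lambda)R(x,\lambda)}=1+O(L^{-1/2}).
\]
By the definition of $D$,
\[
\int_\Lambda^{2\Lambda}|\rho(i\lambda)-\chi(\lambda)|^2d\lambda+\sigma_s((\Lambda,2\Lambda])\leq128\pi L^2xD(x)=o(\Lambda).
\]
Hence $\sigma((\Lambda,2\Lambda])/\Lambda=1+O(L^{-1/2})+o(1)$. Since $L$ is arbitrary, this ratio tends to $1$. Summation over dyadic intervals gives $\Sigma(\Lambda)\sim2\Lambda$.
\end{proof}

For an example, take $2\pi f(\lambda)=\la^{-4}$ and $\mu_s=\sum_{n\neq0}|n|^{\gamma-5}\delta_n$ with $1<\gamma<4$. The paths are continuous, because $\mu$ has a moment of positive order. Here $\phi(z)=(1+z)^{-2}$ and $\Sigma(\Lambda)\sim c\Lambda^\gamma$. If $\gamma<2$ and $\theta<0$, the MLE is asymptotically normal with a rate of order $T^{\gamma/2}$. If $\gamma\geq2$, the laws are mutually singular, although (\ref{szego}) holds.

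\subsection{Superexponential rates}

By (\ref{info}), $\log I_T=O(T^2)$ whenever the laws are equivalent. We show that the exponent $2$ cannot be lowered. In particular, $(\mathcal H2)$ cannot be dropped from Theorem \ref{expl}.

\begin{theorem}\label{super}
For every $0<p<2$ there is a $\frac12$-self-similar noise $G$ that satisfies $(\mathcal H1)$ and $E(G_t-G_s)^2\leq|t-s|$, and has the following property. For each $\theta\neq0$ there are $T_n\to\infty$ such that $T_n^{-p}\log I_{T_n}(\theta)\to\infty$. Consequently $\exp(T_n^p)(\widehat\theta_{T_n}-\theta)\to0$ in probability.
\end{theorem}

\begin{proof}
Choose $0<\varepsilon<1/4$ with $2/(1+4\varepsilon)>p$, and let $\beta=\frac32-\varepsilon$. Put $d_n=4^n$, $\Lambda_n=d_n^2$, $A_n=8\beta d_n^2\log d_n$, and
\[
g(z)=\sum_{n\geq1}A_n\left(\frac1{z+d_n-i\Lambda_n}+\frac1{z+d_n+i\Lambda_n}\right),\qquad\phi(z)=\frac{e^{-g(z)}}{z+1/2}.
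\]
The series converges locally uniformly on $\re z\geq0$, because $\sum A_nd_n/\Lambda_n^2<\infty$. Each term is bounded and has positive real part. By monotone convergence, $\re g$ is the Poisson integral of its boundary values, so $\phi$ is outer. Take $H=\frac12$, $2\pi f(\lambda)=|\phi(i\lambda)|^2$ and $\mu_s=0$. Brownian motion corresponds to $g=0$ and has a larger spectral density. So $E(G_t-G_s)^2\leq|t-s|$, and $G$ has continuous paths.

We check $(\mathcal H1)$. Here $m(z)=(z+\frac12)^{-1}e^{g(z+1)-g(z)}$. Let $\re z\geq0$ and $\im z\geq0$. Since $\sum A_n/\Lambda_n^2<\infty$,
\begin{equation}\label{gprime}
g'(z)=-A_n(z+d_n-i\Lambda_n)^{-2}+O(1)\quad\mbox{if }|\im z-\Lambda_n|\leq\Lambda_n/2,
\end{equation}
and $g'(z)=O(1)$ outside these disjoint strips. Also $-\re(u+iy)^{-2}\leq\min\{1/(8u^2),1/y^2\}$. So $\la|m(i\lambda)|\leq Cd_n^\beta$ in the $n$-th strip, and $\la|m(i\lambda)|\leq C$ unless $|\lambda-\Lambda_n|\leq\sqrt{A_n}$ there. Therefore
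\[
\int|m(i\lambda)|^2d\lambda\leq C+C\sum_n\sqrt{A_n}\,d_n^{2\beta}\Lambda_n^{-2}\leq C+C\sum_nd_n^{-2\varepsilon}\sqrt{\log d_n}<\infty.
\]

Now let $n\to\infty$, write $d=d_n$, and put $z=1+i(\Lambda_n+\sqrt3d)$. The function $y=\mathcal K(\sqrt2\,t^{z-1/2})$ is a unit vector of $\HH_1$. By (\ref{power}), its inner product with $V_\vartheta y$ is the entire function
\[
\Phi(\vartheta)=\sum_{k\geq1}\frac{2a_k}{k+2}\vartheta^{k-1},\qquad a_k=m(z)m(z+1)\cdots m(z+k-1).
\]
For real $\vartheta$ we have $|\Phi(\vartheta)|^2\leq\|V_\vartheta\|_{HS}^2=I_1(\vartheta)$. By (\ref{gprime}),
\[
\log|a_k|=-\sum_{j=0}^{k-1}\log|z+j+\tfrac12|+\zeta(k/d)\,d\log d+O(k+\log d),
\]
where
\[
\zeta(u)=8\beta\left(\frac{1+u}{(1+u)^2+3}-\frac14\right).
\]
Each logarithm in the sum is at least $2\log d$, and equals $2\log d+O(1)$ when $j=O(d)$. With $\tau=d^{1/2+2\varepsilon}$ we obtain
\[
\log(|a_k|\tau^k)\leq\left[\zeta(k/d)-(\beta-\varepsilon)k/d\right]d\log d+O(k+\log d),
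\]
with equality when $k=O(d)$. The function $\zeta$ is bounded, $\zeta(0)=0$ and $\zeta'(0)=\beta$. So $c_0=\max_{u\geq0}[\zeta(u)-(\beta-\varepsilon)u]$ is positive. Bounding $\Phi$ below by Cauchy's inequality and above by its series, we find
\[
\log\max_{|\vartheta|=\tau}|\Phi|\sim\log\max_{|\vartheta|=2\tau}|\Phi|\sim c_0\,d\log d.
\]

Apply the two-constants theorem in the disc $|\vartheta|<2\tau$, slit along the segment $\operatorname{sign}(\theta)[\tau,2\tau]$. On $|\vartheta|=\tau$ the harmonic measure of the slit is bounded below by an absolute constant. Hence $\log|\Phi(\vartheta_n)|\geq(c_0-o(1))d\log d$ at some point $\vartheta_n$ of the slit. Put $T_n=\vartheta_n/\theta$. Then $I_{T_n}(\theta)=T_n^2I_1(\vartheta_n)$ and $d\asymp T_n^{2/(1+4\varepsilon)}$, which proves the first claim. The second follows from (\ref{tail}).
\end{proof}

\subsection{The weighted fractional Ornstein-Uhlenbeck process}

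The usual self-similar noises are covered by the following statement.

\begin{corollary}\label{powerlaw}
Assume (\ref{szego}), $\mu_s=0$, and $2\pi f(\lambda)\sim c_f|\lambda|^{-1-2h}$ as $|\lambda|\to\infty$, with $c_f,h>0$. Then the laws $P_\theta^T$ are equivalent and the MLE is efficient at every $\theta\neq0$. For $\theta<0$, $\sqrt T(\widehat\theta_T-\theta)\law\sqrt{2|\theta|}\,\mathcal N$. For $\theta>0$,
\[
T^{h-H}e^{\theta T}(\widehat\theta_T-\theta)\law\sqrt{2c_f/\kappa}\ \theta^{1+H-h}\,\mathcal C(1).
\]
\end{corollary}

\begin{proof}
The function $\log(2\pi f(\lambda)\la^{1+2h}/c_f)$ is locally integrable and vanishes at infinity. On $\re z\geq1/4$, its Poisson integral is therefore bounded and tends to $0$ as $z\to\infty$. Thus $|\phi(z)||1+z|^{1/2+h}$ is bounded above and below on this half-plane and tends to $\sqrt{c_f}$. This gives $(\mathcal H2)$, $(\mathcal H3)$ and $\bar f\sim f$, hence $(\mathcal H1)$ and $\Sigma(\Lambda)\sim2\Lambda$. Moreover $\Psi(k)\sim\sqrt{c_f}\,k!\,k^{H-h-1/2}$, so that $\mathcal E(x)\sim c_f^{-1/2}x^{1/2+h-H}e^x$. Apply Theorems \ref{expl} and \ref{stable}.
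\end{proof}

The corollary applies with $h=H\in(0,1)$ to the fractional, sub-fractional and bifractional Brownian motions. Indeed, their Lamperti covariances are smooth away from $0$ and decay exponentially with all derivatives. Near $0$ they have the form $\alpha_1(u)-|u|^{2H}\alpha_2(u)$, with $\alpha_1,\alpha_2$ smooth and $\alpha_2(0)>0$. So $f$ is real-analytic, and $c_f=2\alpha_2(0)\Gamma(2H+1)\sin(\pi H)$. For the wfBm with $a\neq0$, the two indices differ.

\begin{theorem}\label{weighted}
Let $G$ be the wfBm (\ref{wfbm}), with $a>-1$, $|b|<1$ and $|b|<a+1$. Then $\mu_s=0$ and
\begin{equation}\label{fw}
f(\lambda)=\frac{\Gamma(b+1)}{\pi(H^2+\lambda^2)}\re\frac{\Gamma(H-b+i\lambda)}{\Gamma(H+i\lambda)}.
\end{equation}
The laws $P_\theta^T$ are equivalent. The MLE is strongly consistent, and it is efficient at every $\theta\neq0$. For $\theta<0$, $\sqrt T(\widehat\theta_T-\theta)\law\sqrt{2|\theta|}\,\mathcal N$. For $\theta>0$,
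\begin{equation}\label{wlimit}
T^{-a/2}e^{\theta T}(\widehat\theta_T-\theta)\law\sqrt{\frac{(2\theta)^{a+2}\cos(\pi b/2)}{\Gamma(a+1)}}\ \mathcal C(1).
\end{equation}
\end{theorem}

\begin{proof}
Let $\mathrm B$ be the beta function and $\beta_0=\mathrm B(a+1,b+1)$. For $s\leq1$,
\[
E(G_1G_s)=\beta_0s^{2H}+\int_0^su^a(1-u)^bdu.
\]
Since $a+1-H=H-b>0$, the Lamperti covariance decays exponentially, and so $\mu_s=0$. By Fubini's theorem, its Laplace transform at $z=i\lambda$ is
\[
\int_0^1s^{z-H-1}E(G_1G_s)ds=\frac{\beta_0}{z+H}+\frac{\beta_0}{z-H}+\frac{\mathrm B(H-b+z,b+1)}{H-z}.
\]
The real part of this expression is $\pi f(\lambda)$. The first two terms have a purely imaginary sum, and (\ref{fw}) follows.

The function $f$ is real-analytic, and $2\pi f(\lambda)\sim2\Gamma(b+1)\cos(\pi b/2)|\lambda|^{-2-b}$. In particular (\ref{szego}) holds. Corollary \ref{powerlaw} applies with $h=(b+1)/2=H-a/2$. Integrating (\ref{wfbm}) against $e^{-s-t}$ gives $\kappa=2^{-a}\Gamma(a+1)\Gamma(b+1)$, which yields (\ref{wlimit}).
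\end{proof}

We can now compare with the LSE. By \cite[Theorem 3.1]{AAE}, $T^{-a/2}e^{\theta T}(\widetilde\theta_T-\theta)$ has a Cauchy limit with squared scale $4\sigma_0^2/EZ^2$, where $\sigma_0^2=\Gamma(b+1)\theta^{-b-1}$. (This is the limiting variance computed in the proof there; the statement gives the same value for $\sigma_0$ itself.) Since $EZ^2=\kappa\theta^{-2H-2}$, the squared scale equals $(2\theta)^{a+2}/\Gamma(a+1)$. So the LSE has the optimal rate, and its efficiency, measured by the ratio of squared scales, is $\cos(\pi b/2)$ for all $a$ and all $\theta>0$. This equals $1$ only for $b=0$ and tends to $0$ as $|b|\to1$. For $a=0$, (\ref{wlimit}) agrees with the limit found by Tanaka \cite{Tan}.

\section{Conclusion}

The likelihood theory of (\ref{OU}) with self-similar Gaussian noise can be read from the spectral measure of the Lamperti transform, without a closed form for the Volterra kernel.
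\begin{itemize}
\item The laws are equivalent exactly when $(\mathcal H1)$ holds. The MLE is then strongly consistent and has the optimal rate, given by (\ref{info}).
\item For $\theta>0$, under $(\mathcal H2)$, the model is LAMN with the rate (\ref{rate}). This explains the rate in \cite{AAE} and gives the exact loss of least squares.
\item For $\theta<0$, under $(\mathcal H3)$, the classical information $T/(2|\theta|)$ occurs exactly when $\sigma$ has asymptotic density one.
\item Under $(\mathcal H1)$ alone, $\log I_T=O(T^2)$, and the exponent is sharp.
\end{itemize}
Discrete sampling and an unknown noise law have not been treated here.

\section{Appendix}

In this section $G$ is any centered Gaussian process with continuous paths on $[0,T]$, with complexified Cameron-Martin space $\HH$, and $P_\theta$ is the law of the solution of (\ref{OU}). We use four classical results.
\begin{itemize}
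\item \emph{Feldman-H\'ajek} \cite{Bog}. Let $A$ be a bounded invertible real operator on $C[0,T]$. The laws of $G$ and $AG$ are equivalent if $A\HH=\HH$ and $AA^*-1$ is Hilbert-Schmidt on $\HH$. Otherwise they are mutually singular.
\item \emph{Carleman} \cite[Section XI.6]{DS}. For a Hilbert-Schmidt operator $S$, the regularized determinant $\det_2(1+S)$ is holomorphic in $S$ and is nonzero exactly when $1+S$ is invertible. In that case
\begin{equation}\label{carleman}
|{\det}_2(1+S)|\leq e^{\|S\|_{HS}^2/2},\qquad|{\det}_2(1+S)|\,\|(1+S)^{-1}\|\leq e^{(1+\|S\|_{HS}^2)/2}.
\end{equation}
\item \emph{Levinson} \cite[Chapter VII]{Koo}. Let $\mathcal M:(0,\delta)\to[e,\infty)$ be decreasing, with $\int_0^\delta\log\log\mathcal M<\infty$. The holomorphic functions on the square $|x|,|y|<\delta$ that satisfy $|F(x+iy)|\leq\mathcal M(|y|)$ for $y\neq0$ are uniformly bounded on compact subsets.
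\item \emph{Matsaev} \cite[Section III.6]{GK}. A compact quasinilpotent operator $B$ is Hilbert-Schmidt if $B+B^*$ is.
\end{itemize}

The Feldman-H\'ajek condition controls an operator only up to a unitary factor. The next theorem removes this factor.

\begin{theorem}\label{general}
If $V$ restricts to a Hilbert-Schmidt operator on $\HH$, then all the laws $P_\theta$ are equivalent. Otherwise they are pairwise singular.
\end{theorem}

\begin{proof}
In the first case $1-\theta V$ is invertible on $\HH$, by the Fredholm alternative, and the Feldman-H\'ajek theorem applies.

Conversely, suppose that $P_\theta$ and $P_{\theta'}$ are not mutually singular, with $\theta\neq\theta'$. Applying $1-\theta'V$ to both, we see that the same is true of the laws of $G$ and $AG$, where
\[
A=(1-\theta'V)(1-\theta V)^{-1}=1+(\theta-\theta')V_\theta.
\]
Hence $A$ is bounded and invertible on $\HH$, and $AA^*-1$ is Hilbert-Schmidt. By polar decomposition, $A=U+S$ with $U$ unitary and $S$ Hilbert-Schmidt. On $C[0,T]$ the operator $V_\theta$ is quasinilpotent, so $A-w$ is invertible there for all $w\neq1$. We claim that the same holds on $\HH$.

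Let $|w|\neq1$ and $\delta=\big||w|-1\big|$. We have $A-w=(1+S_w)(U-w)$, where $S_w=S(U-w)^{-1}$ and $\|S_w\|_{HS}\leq C/\delta$. Since $A-w$ is injective, $1+S_w$ is invertible. So $u(w)=\log|\det_2(1+S_w)|$ is harmonic inside and outside the unit circle, including at infinity, and $u\leq C\delta^{-2}$. For $|w|<1$, apply Harnack's inequality to the nonnegative harmonic function $4C\delta^{-2}-u$ on the centered disc of radius $1-\delta/2$. This gives $u(w)\geq-C'\delta^{-3}$. The variable $1/w$ gives the same bound for $1<|w|<2$. By (\ref{carleman}),
\[
\|(A-w)^{-1}\|\leq\exp(C\delta^{-3}),\qquad0<\delta<1.
\]

Consider the functions $w\mapsto\ell((A-w)^{-1}y)$, where $y$ is in the unit ball of $\HH$ and $\ell\in C[0,T]^*$ has norm at most one on $\HH$. They are holomorphic on $\mathbb C\setminus\{1\}$, because the inverse exists on $C[0,T]$, and they obey the last bound. Let $|w_0|=1$, $w_0\neq1$. Levinson's theorem, in the coordinate $w=w_0e^{iz}$, shows that they are uniformly bounded near $w_0$. These functionals $\ell$ determine the norm of $\HH$. So $\|(A-w)^{-1}\|$ stays bounded as $w\to w_0$ radially, and $w_0$ is not in the spectrum of $A$. The claim is proved.

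The essential spectrum of $U$ equals that of $A$, so it is contained in $\{1\}$. Hence $U-1$ is compact, and $A-1$ is compact and quasinilpotent. The same is true of $B=(A-1)(A+1)^{-1}$, and
\[
B+B^*=2(A+1)^{-1}(AA^*-1)(A^*+1)^{-1}
\]
is Hilbert-Schmidt. By Matsaev's theorem, $B$ is Hilbert-Schmidt, and then so is $V_\theta$. Since $V_\theta$ is quasinilpotent on $\HH$, the operator $V=V_\theta(1+\theta V_\theta)^{-1}$ is Hilbert-Schmidt on $\HH$ as well.
\end{proof}

\end{document}
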